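# Nonlinear Coordinate Transformations for Multimodal Optimization: The Number of Nonquadratic Variables of a Coercive Polynomial Is Computable within a Factor of Two, and No Better

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a smooth coercive function $f$ of $n$ variables, let $k(f)$ be the least $k$ such that a global smooth coordinate transformation brings $f$ to the form $g(y)+|v|^2$, with $y$ ranging over a $k$-dimensional manifold. Let $m(f)$ be the largest number of nonpositive Hessian eigenvalues at a critical point. It is proved that $m(f)\le k(f)\le 2m(f)$, however degenerate the critical set may be. Hence, for coercive polynomials with rational coefficients, an algorithm estimates $k(f)$ within a factor of two.

No algorithm does better. For each $m\ge 6$ and $n\ge 2m$, the cases $k(f)=m$ and $k(f)=2m$ cannot be distinguished algorithmically, even if all critical points are nondegenerate. In particular, it is undecidable whether a single variable of a coercive polynomial in twelve variables can be made quadratic.

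**Key words.** Global optimization, nonlinear coordinate transformation, reduction of variables, splitting lemma, symbolic computation, undecidability.

**Mathematics Subject Classifications (2020).** 90C26, 58K05, 57R65, 03D35.

## 1. Introduction

The subject of this paper is the problem

$$\min f(x),\qquad x\in R^n, \tag{1.1}$$

where $f$ is $C^\infty$ and coercive, i.e., has compact sublevel sets. Suppose that a global change of coordinates gives

$$f=g(y)+v_1^2+\dots+v_{n-k}^2, \tag{1.2}$$

where $y$ ranges over a $k$-dimensional manifold. Then the variables $v_i$ can be set to zero, and all critical points of $f$ are found among the remaining $k$ variables. Denote the least possible $k$ by $k(f)$.

Csendes and Rapcsák (1993) and Rapcsák and Csendes (1993) proposed searching for quadratic variables before any numerical method is applied. They asked when the required transformations exist, and they suggested finding them by symbolic computation. A simplifier of this kind was implemented by Antal *et al.* (2013).

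Near one critical point, the existence question is settled by the splitting lemma (e.g. Gromoll and Meyer, 1969). The global results in optimization concern functions whose critical points are all minimizers. Theorem 5.1 of Rapcsák and Csendes (1993) deals with a single nondegenerate minimum. Boumal *et al.* (2026, Theorem 3.3) prove that $k(f)=0$ if this minimum is the only critical point of a coercive function. They also obtain (1.2) with constant $g$ under the Polyak–Łojasiewicz inequality, a hypothesis weakened by Sontag (2026).

Here both questions are treated for multimodal functions. Let $m(f)$ be the largest number of nonpositive eigenvalues of the Hessian at a critical point. After the definitions of Section 2, Section 3 gives a necessary and sufficient condition, in tensor form, for one variable to be quadratic. Section 4 deduces the global splitting theorem

$$m(f)\le k(f)\le 2m(f). \tag{1.3}$$

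The upper bound depends neither on $n$ nor on the number of local minima. If $n\ge 2m(f)$ and $m(f)\ne2$, the reduced problem can be posed on $R^{2m(f)}$.

For nondegenerate critical points, the number $2m$ comes from moving attaching spheres into general position one at a time. This idea is classical. It underlies the thickening theory of Wall (1966) and the splitting of subcritical Stein manifolds by Cieliebak (2002), which is the closest model for our induction. A degenerate critical set has no attaching spheres, and a splitting of a nearby Morse function need not give a splitting of $f$. We replace the spheres by a compact set, possibly fractal, whose Hausdorff measure is controlled through the choice of a Riemannian metric.

Since (1.3) has no exceptions, it yields an algorithm that estimates $k(f)$ within a factor of two for every coercive polynomial with rational coefficients. The main result, in Section 5, is that this factor is the exact limit of symbolic computation. For $m\ge6$ and $n\ge2m$, no algorithm can tell the two extreme cases of (1.3) apart. The proof encodes groups in handlebodies, as Markov (1958) did, and uses theorems of Collins and Miller (1999) and Bestvina *et al.* (2002).

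## 2. Nonquadratic Variables of a Smooth Problem

Manifolds and maps are $C^\infty$. Let $M$ be an $n$-manifold without boundary and let $\omega\in R\cup\{\infty\}$. A function $f:M\to(-\infty,\omega)$ is called an *exhaustion* if $M_a=\{f\le a\}$ is compact for every $a<\omega$. Coercive functions correspond to $\omega=\infty$. The restriction of an exhaustion to $\{f<b\}$, $b<\omega$, is an exhaustion with $b$ in place of $\omega$.

Write $L_a=\{f=a\}$. At a critical point $p$, let $\nu(p)$ be the number of nonpositive eigenvalues of the Hessian, and put $m(f)=\max\nu(p)$.

DEFINITION 2.1. An exhaustion $f$ *reduces to $k$ variables* if there are a $k$-manifold $N$, a function $g:N\to(-\infty,\omega)$ and a diffeomorphism

$$\Phi:\{(y,v)\in N\times R^{n-k}: g(y)+|v|^2<\omega\}\to M$$

with $f(\Phi(y,v))=g(y)+|v|^2$. The least such $k$ is $k(f)$.

In this situation $g$ is an exhaustion, and $\{g\le a\}$ is a deformation retract of $M_a$. The critical points of $f$ are the points $\Phi(y,0)$ with $y$ critical for $g$, and $\nu$ is the same for both functions. Thus $m(f)=m(g)\le k$. Reductions can be composed, and a reduction to $k$ variables gives one to any number between $k$ and $n$.

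EXAMPLE 2.1. Rosenbrock's function $100(x_2-x_1^2)^2+(1-x_1)^2$ has $k(f)=0$. The quartic

$$f=x_1^2+x_2^2-x_1^3+3x_1x_2^2+\tfrac14(x_1^2+x_2^2)^2$$

has seven critical points, all nondegenerate: four minima, and three saddles at the level $1/4$. So $m(f)=1$. All three saddles lie on the boundary of the component of $\{f<1/4\}$ containing the origin. For a function $g(y)+v^2$ with $y\in R$, such a boundary contains at most two critical points. Hence $k(f)=2$.

We use transversality, isotopy extension and handle decompositions as in Hirsch (1976) and Milnor (1965). The following observation is needed several times. Suppose that $\nu\le m$ at the critical points of $g$ between two regular levels. A $C^2$-close Morse function then has indices at most $m$ there, so the region between the levels is built from handles of index at most $m$.

LEMMA 2.1. *Let $N$ be a contractible manifold of dimension $k\ge5$, exhausted by compact handlebodies with handles of index at most $k-3$. Then $N$ is diffeomorphic to $R^k$.*

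*Proof.* If $W$ is one of the handlebodies, then $N$ arises from $N\setminus\operatorname{int}W$ by attaching handles of index at least 3. This complement is therefore connected and simply connected. By Stallings (1962), a contractible open manifold of dimension at least 5 that is simply connected at infinity is Euclidean. □

## 3. A Tensor Criterion for a Quadratic Variable

This section replaces the search for a global transformation by a pointwise inequality.

DEFINITION 3.1. A function $h$ on an open subset of $M$ is a *valley function* for $f$ if there is a vector field $V$ on that set such that

$$Vf=h,\qquad Vh>0\ \text{ wherever } h=0. \tag{3.1}$$

In terms of the covariant derivative $D$ of any Riemannian metric, the requirement on $V$ is

$$Df(V)=0\quad\Longrightarrow\quad D^2f(V,V)+Df(D_VV)>0. \tag{3.2}$$

Two functions are said to have the *same sign* if they are positive, zero and negative at the same points. If both have 0 as a regular value, they then differ by a positive smooth factor.

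LEMMA 3.1. (i) *Being a valley function is a local property, and it is preserved under multiplication by positive functions.*

(ii) *On an open set without critical points of $f$, a function $h$ is a valley function if and only if $0$ is a regular value of its restriction to every level set of $f$.*

*Proof.* (i) Local solutions of (3.1) can be combined by a partition of unity. For the function $uh$ with $u>0$, take the field $uV$.

(ii) At a zero of $h$, a field satisfying (3.1) is tangent to the level set and has $Vh\neq0$. Conversely, near a zero of $h$ complete $f,h$ to a coordinate system and take $V=h\,\partial_f+\partial_h$. Where $h\ne0$, take $V=h\nabla f/|\nabla f|^2$. □

THEOREM 3.1. *An exhaustion $f$ reduces to $n-1$ variables if and only if it has a valley function $h$ on $M$. One can then take $N=\{h=0\}$, $g=f|_N$ and $\Phi(y,0)=y$.*

*Proof.* If $f=g(y)+t^2$, then $h=t$ and $V=\frac12\partial_t$ satisfy (3.1).

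Conversely, assume (3.1). Then $N$ is a hypersurface transverse to $V$. Along a maximal integral curve $\gamma$ of $V$, the function $(f\circ\gamma)'=h\circ\gamma$ has positive derivative at each of its zeros. It therefore has at most one zero, and $f\circ\gamma$ is monotone near each end of its interval.

We claim that $f\circ\gamma\to\omega$ at both ends. Otherwise one half of $\gamma$ stays in a compact set and is defined for infinite time. Then $h(\gamma(s_i))\to0$ for some sequence with $|s_i|\to\infty$, and the points $\gamma(s_i)$ accumulate on $N$. By transversality $\gamma$ meets $N$ infinitely often, a contradiction.

Thus every integral curve meets $N$ exactly once. Let $\gamma_y$ be the curve with $\gamma_y(0)=y\in N$. The map $(y,s)\mapsto\gamma_y(s)$ is a bijective local diffeomorphism onto $M$. By Taylor's formula,

$$f(\gamma_y(s))=g(y)+s^2u(y,s), \tag{3.3}$$

with $u$ smooth and positive. Put $t=s\sqrt u$. Then $\partial t/\partial s>0$: this is clear at $s=0$, and elsewhere $2t\,\partial t/\partial s=h$ has the sign of $s$. By the claim, $t$ takes all values with $t^2<\omega-g(y)$. So $(y,t)$ are the required coordinates. □

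## 4. Reduction of the Number of Variables

We now construct a valley function whenever $n\ge2m(f)+1$, working upwards through the levels of $f$. Let $\mathcal H^q$ denote the $q$-dimensional Hausdorff measure.

LEMMA 4.1. *Let $F:P\times\Lambda\to Q$ be smooth, where $\Lambda\subset R^l$ is open and each map $F(x,\cdot)$ is a submersion. Let $Y\subset Q$ be a submanifold of codimension at least $q$, and let $K\subset P$ satisfy $\mathcal H^q(K)=0$. Then $F(K\times\{s\})$ misses $Y$ for almost every $s$.*

*Proof.* The projection $F^{-1}(Y)\to P$ is a submersion with fibres of dimension $l'\le l-q$. The part lying over $K$ is covered by countably many Lipschitz images of sets $K'\times[0,1]^{l'}$ with $K'\subset K$. These sets are $\mathcal H^l$-null, and so are their projections to $\Lambda$. □

The next lemma splits off one variable near a whole critical set. Its choice of metric is a device from the theory of $q$-convex functions (e.g. Demailly, 1990).

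LEMMA 4.2. *Let $n\ge2m+1$, and let $C$ be a compact set of critical points with $\nu\le m$. Then $C$ has a neighbourhood $H\times(-\varepsilon,\varepsilon)$ on which $f=g(y)+t^2$. If $m\ge1$, then $H$ carries a Riemannian metric for which the sum of the $m+1$ smallest eigenvalues of $D^2g$ is everywhere positive.*

*Proof.* 1. Fix a metric on $M$ and let $A_x$ be the Hessian operator of $f$. Let $p\in C$. Since $A_p$ has rank at least $n-m$, the set $C$ lies, near $p$, in a submanifold of dimension at most $m$. Hence $\mathcal H^{m+1}(C)=0$.

For $x$ near $p$, let $\Pi_x$ be the spectral projection of $A_x$ belonging to the eigenvalues close to the positive eigenvalues of $A_p$. It is smooth in $x$ and has constant rank at least $n-m\ge m+1$. Take vector fields $\xi_1,\dots,\xi_l$ that span the tangent spaces near $C$. By Lemma 4.1, almost every combination $\xi=\sum s_i\xi_i$ satisfies $\Pi_x\xi(x)\ne0$ for all $x\in C$ near $p$.

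Finitely many such neighbourhoods cover $C$. So we can choose $\xi$ with $A_x^+\xi(x)\neq0$ on all of $C$, where $A_x^+$ is the positive part of $A_x$. The field $A^+\xi$ is continuous, and the Hessian is positive on it along $C$. A smooth approximation $V$ satisfies $D^2f(V,V)>0$ on $C$.

2. On $C$ we have $Vf=0$ and $V(Vf)=D^2f(V,V)>0$. Thus, near $C$, the set $H=\{Vf=0\}$ is a hypersurface transverse to $V$. Formula (3.3) supplies the coordinates $(y,t)$.

3. Let $G_0$ be a metric on $H$, and let $A$ now denote the Hessian operator of $g$. Its $(m+1)$-st smallest eigenvalue has a positive minimum $\alpha$ on $C$. Put

$$\psi(\lambda)=1+\beta\max(\alpha-\lambda,0),\qquad G(u,w)=G_0(\psi(A)u,w),\qquad \beta>m/\alpha .$$

At points of $C$ the Hessian form does not depend on the metric, and its eigenvalues with respect to $G$ are the numbers $\lambda/\psi(\lambda)$. All of them are at least $-1/\beta$, and all but at most $m$ are at least $\alpha$. So any $m+1$ of them have positive sum. This remains true when $G$ is replaced by a close smooth metric. It then holds near $C$, and we shrink $H$. □

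The following is the volume argument of Douady and Oesterlé (1980).

LEMMA 4.3. *Let $g$ be a function on a Riemannian manifold, and let $A$ be a compact set that is invariant in positive time under the flow $\varphi_s$ of $\nabla g$. If the sum of the $q$ smallest eigenvalues of $D^2g$ is positive on $A$, then $\mathcal H^q(A)=0$.*

*Proof.* Let $\kappa>0$ be a lower bound for the sum. The logarithmic derivative of a $q$-volume carried by the flow is the trace of $D^2g$ on the corresponding $q$-plane, which is at least $\kappa$. Hence, at points of $\varphi_T(A)\subset A$, the singular values $\sigma_1\ge\sigma_2\ge\cdots$ of the derivative of $\Psi=\varphi_T^{-1}$ satisfy $\sigma_1\cdots\sigma_q\le e^{-\kappa T}$.

For fixed $T$, the map $\Psi$ sends any sufficiently small ball of radius $\rho$ that meets $\varphi_T(A)$ into a box, in normal coordinates, with half-sides $3\rho\max(\sigma_i,\sigma_q)$. This box is covered by at most $c\,\sigma_1\cdots\sigma_q/\sigma_q^q$ balls of radius $c\rho\sigma_q$, where $c$ depends only on the dimension. If $T$ is large, the new radii are at most $\rho$ and the sum of their $q$-th powers is at most $\rho^q/2$.

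Let $\mu_r<\infty$ be the infimum of $\sum\rho_i^q$ over all covers of $A$ by balls of radii $\rho_i\le r$. Since $A=\Psi(\varphi_T(A))$, we obtain $\mu_r\le\mu_r/2$ for all small $r$. So $\mu_r=0$. □

For a closed manifold $L$ and a hypersurface $S\subset L$, consider the condition

$$\text{every map of a finite complex of dimension}\le m-1\text{ into }L\text{ is homotopic to a map into }S. \tag{4.1}$$

The first step of the next proof follows an idea of Štan'ko (1970).

LEMMA 4.4. *Let $L$ be a closed manifold of dimension $d\ge2m\ge2$. Let $h$ be a function on $L$, and $t$ a function on an open subset of $L$, both having $0$ as a regular value. Assume that $S=\{h=0\}$ satisfies (4.1). Let $K$ be a compact subset of $P=\{t=0\}$ with $\mathcal H^m(K)=0$. Then there is a diffeomorphism $\theta$ of $L$, isotopic to the identity, such that $h\circ\theta$ and $t$ have the same sign near $K$.*

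*Proof.* 1. Take a compact manifold neighbourhood of $K$ in $P$. Choose on it a Morse function $\rho$ whose top level is the boundary and whose critical points of index $i$ have the value $i$. Put $P_0=\{\rho<m-\frac12\}$. This manifold has the homotopy type of a finite complex of dimension at most $m-1$. It has no closed component, because $\dim P\ge m$.

Let $X$ be the union of the descending manifolds of the critical points in $P_0$. It is compact and is a finite union of submanifolds of dimension at most $m-1$. The descending flow carries $P_0$ into any given neighbourhood of $X$.

The points that never enter $P_0$ under this flow lie on finitely many submanifolds of codimension at least $m$. Apply Lemma 4.1 to compositions of the flows of vector fields that span $TP$ along $K$. It shows that a small isotopy moves $K$ off these submanifolds. So a compactly supported isotopy of $P$ moves $K$ into any given neighbourhood of $X$. Such an isotopy extends to $L$, preserving the two sides of $P$. It therefore suffices to prove the lemma with $X$ in place of $K$.

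2. Choose tubular neighbourhoods $e_0:P_0\times R\to L$ and $S\times R\subset L$ in which the last coordinate has the sign of $t$ and of $h$, respectively. By (4.1), the inclusion of $P_0$ is homotopic to a map $j_0:P_0\to S$. Covering this homotopy, we deform $de_0$ to a bundle isomorphism

$$TP_0\oplus R\to j_0^*(TS\oplus R).$$

The image of $(0,1)$ is a nowhere vanishing section of a bundle of rank $d$. Since $m-1\le d-2$, it is homotopic through such sections to $(0,1)$. Lifting this homotopy and then removing the off-diagonal block linearly, we deform the isomorphism to one of the form $J\oplus\mathrm{id}$.

For a source manifold without closed components and a target of the same dimension, taking the derivative is a weak homotopy equivalence from immersions to fibrewise isomorphisms of the tangent bundles (Phillips, 1967). Hence $J$ is homotopic to the derivative of an immersion $j:P_0\to S$. By the same theorem, $e_0$ is joined to $e_1=j\times\mathrm{id}$ by a family of immersions $e_\tau:P_0\times R\to L$.

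3. A compact family of immersions separates nearby points of $X$ uniformly, and this persists under $C^1$-small perturbations. To the other pairs of points we apply transversality. Since $2(m-1)<d-1$, we may assume that $j$ was chosen injective on $X$. Since $2(m-1)+1<d$, we may perturb the family, keeping its ends fixed, so that every $e_\tau$ is injective on $X\times\{0\}$.

By compactness, all $e_\tau$ are then embeddings on one neighbourhood of $X\times\{0\}$. Isotopy extension gives $\theta$ with $\theta\circ e_0=e_1$ near $X\times\{0\}$, as required. □

LEMMA 4.5. *Let $f$ be an exhaustion, let $n\ge2m+1$, and let $\nu\le m$ at the critical points on a level $c<\omega$. There is $\delta>0$ with the following property. Let $a<b$ be regular values in $(c-\delta,c+\delta)$, and let $h$ be a valley function near $M_a$ such that $L_a\cap\{h=0\}$ satisfies (4.1) in $L_a$. Then some valley function on $\{f<b\}$ agrees with $h$ on $M_a$.*

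*Proof.* 1. Apply Lemma 4.2 to the set $C$ of critical points on the level $c$. Choose open sets $C\subset U'\Subset U\Subset H\times(-\varepsilon,\varepsilon)$, taking them empty if $C$ is empty. Choose a metric on $M$ that equals, on $U$, the product of the metric of $H$ with $dt^2$.

For small $\delta_0>0$ we have $|\nabla f|\ge\mu>0$ on $\{|f-c|\le\delta_0\}\setminus U'$. A gradient trajectory in $\{|f-c|\le\delta_0\}$ that joins $U'$ to $M\setminus U$ therefore changes $f$ by at least $\mu\operatorname{dist}(U',M\setminus U)$. Choose $\delta\le\delta_0$ so that $2\delta$ is less than this number.

Put $Z=f^{-1}[a,b]$, and consider trajectories only as long as they lie in $Z$. Every trajectory that meets $U'$ lies in $U$, and every trajectory that stays in $Z$ for infinite time meets $U'$.

2. Let $A$ be the set of points of $Z$ whose ascending trajectory never leaves $Z$. Let $B$ be the corresponding set for descending trajectories. Both sets are compact and lie in $U$. On $U$ the ascending flow has $\dot t=2t$, so $t=0$ on $A$. Put $K=A\cap L_a$.

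If $m=0$, the points of $C$ are nondegenerate minima. We may then take $U$ so small that $D^2f$ is positive definite on it. In that case $|\nabla f|$ increases along ascending trajectories in $U$, so $K$ is empty, and we put $\theta=\mathrm{id}$.

If $m\ge1$, Lemma 4.3 gives $\mathcal H^{m+1}(A)=0$. By Eilenberg's inequality (Federer, 1969, 2.10.25), almost every level section of $A$ is $\mathcal H^m$-null. The flow identifies the sections near the level $a$ with $K$, so $\mathcal H^m(K)=0$. By Lemma 3.1(ii), both $h|_{L_a}$ and $t|_{L_a\cap U}$ have 0 as a regular value. Let $\theta$ be given by Lemma 4.4.

In both cases, $h\circ\theta$ and $t$ have the same sign on an open neighbourhood $O$ of $K$ in $L_a$. Shrink $O$ so that every trajectory starting in it meets $U'$.

3. Let $r:Z\setminus B\to L_a$ be the projection along descending trajectories. By Lemma 3.1(ii), $h_1=h\circ\theta\circ r$ is a valley function on $Z\setminus B$.

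The set $\Omega=B\cup r^{-1}(O)$ is open in $Z$. Indeed, its complement consists of the trajectories starting in the compact set $L_a\setminus O$, all of which reach $L_b$. Moreover, $\Omega$ is a union of trajectories lying in $U$, and the sign of $t$ is constant along each of them. Hence $t$ and $h_1$ have the same sign on $\Omega\setminus B$.

Combine $t$ and $h_1$ by a partition of unity subordinate to the cover $\{\Omega,\ Z\setminus B\}$. The resulting function $h'$ is locally a positive multiple of $t$ or of $h_1$, so it is a valley function on $Z$. On $L_a$ it is a positive multiple of $h\circ\theta$.

4. Identify a collar $f^{-1}[a,a+\eta]$ with $L_a\times[a,a+\eta]$. By Lemma 3.1(ii), valley functions on it are the smooth paths in the open set of functions on $L_a$ having 0 as a regular value. Since $\theta$ is isotopic to the identity, the paths given by $h$ and $h'$ lie in the same path component of this set. Choose a smooth path that agrees with the first near $a$ and with the second near $a+\eta$. It joins $h$ to $h'$. □

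The following relative statement is also needed in Section 5.

PROPOSITION 4.1. *Let $f$ be an exhaustion, let $n\ge2m+1$, and let $a_0$ be a regular value above which $\nu\le m$ at all critical points. Let $h$ be a valley function near $M_{a_0}$ such that $M_{a_0}\cap\{h=0\}$ is a handlebody with indices at most $m$. Then some valley function on $M$ agrees with $h$ near $M_{a_0}$.*

*Proof.* After increasing $a_0$ slightly, it suffices to obtain agreement on $M_{a_0}$.

We first check (4.1). Suppose that $h$ has been extended to $\{f<a+\eta\}$, where $a\ge a_0$ is regular. By Theorem 3.1, $L_a$ consists of the two graphs $t=\pm\sqrt{a-g}$ over $W=M_a\cap\{h=0\}$, and they meet along $S=\partial W$. The $(n-1)$-manifold $W$ is a handlebody with indices at most $m$. Dually, it is built on $\partial W$ from handles of index at least $n-1-m\ge m$. So, up to homotopy, $L_a$ arises from $S$ by attaching cells of dimension at least $m$. This gives (4.1).

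The intervals of Lemma 4.5 cover $[a_0,\omega)$. By Sard's theorem and compactness, there are regular values $a_0<a_1<\cdots$ tending to $\omega$ such that $h$ is defined on $\{f<a_1\}$ and each $[a_i,a_{i+2}]$ lies in one of these intervals. Lemma 4.5 turns a valley function on $\{f<a_{i+1}\}$ into one on $\{f<a_{i+2}\}$ without changing it on $M_{a_i}$. The limit is a valley function on $M$. □

THEOREM 4.1. *Let $f$ be a smooth exhaustion of an $n$-manifold and let $m=m(f)$. Then*

$$m\le k(f)\le2m.$$

*If $f$ is coercive on $R^n$, $n\ge2m$ and $m\ne2$, then $f$ reduces to $2m$ variables with $N=R^{2m}$. If $f$ is coercive on $R^n$, $m=2$ and $n\ge5$, then $f$ reduces to five variables with $N=R^5$.*

*Proof.* The lower bound was noted in Section 2, and the upper bound is trivial if $n\le2m$. If $n\ge2m+1$, apply Proposition 4.1 with $a_0<\min f$, and then Theorem 3.1. This removes one variable and leaves an exhaustion with the same $m$. Repeat until $2m$ variables remain.

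If $N\times R^{n-k}$ is diffeomorphic to $R^n$, then $N$ is contractible. For $k=0$ or $k=2$ it is therefore Euclidean. For $k=2m\ge6$, and for $k=5$, $m=2$, apply Lemma 2.1 to the regular sublevel sets of $g$. □

REMARK 4.1. If $M$ and $f$ are real-analytic, the reduction can be chosen real-analytic. Condition (3.2) is open in the Whitney $C^1$ topology, so at each step $V$ can be replaced by an analytic approximation (Grauert, 1958). The construction in Theorem 3.1 preserves analyticity.

EXAMPLE 4.1. Let $f=f_0+\psi(f_1,\dots,f_r)$ be coercive on $R^n$, with all functions smooth. Assume that $f_0$ has a positive definite Hessian, that $f_1,\dots,f_r$ are convex, and that $\psi$ is nondecreasing in each argument. The Hessian of $f$ is positive definite on $\bigcap_{i\ge1}\ker df_i$. Hence $k(f)\le2r$.

COROLLARY 4.1. *There is an algorithm which, given a coercive polynomial $f$ with rational coefficients, computes an integer $\kappa$ with $k(f)\le\kappa\le2k(f)$.*

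*Proof.* The assertion $m(f)\le m$ is a first-order sentence over the reals, so quantifier elimination computes $m(f)$ (e.g. Basu *et al.*, 2006). Take $\kappa=\min(n,2m(f))$. □

## 5. The Limit of Symbolic Computation

It will now be shown that Corollary 4.1 cannot be improved. A connected complex is *aspherical* if its universal cover is contractible. Let $F_2$ be the free group of rank two. Three published results are used.

**(A)** If two aspherical complexes are glued along a third by maps that are injective on fundamental groups, one of them an inclusion, then the union is aspherical. The fundamental groups of the two pieces inject into that of the union (e.g. Hatcher, 2002, Theorem 1B.11).

**(B)** Bestvina *et al.* (2002, Theorem 1, Lemma 16, Corollaries 17 and 19) assign to a finitely generated group $\Gamma$ a number $\operatorname{obdim}\Gamma$ with these properties:

1. $\Gamma$ cannot act properly discontinuously on a contractible manifold of dimension less than $\operatorname{obdim}\Gamma$.
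2. $\operatorname{obdim}(\Gamma_1\times\Gamma_2)\ge\operatorname{obdim}\Gamma_1+\operatorname{obdim}\Gamma_2$, and $\operatorname{obdim}F_2=2$.
3. If $\Gamma$ is the fundamental group of a compact nonpositively curved complex, and the ideal boundary of its universal cover contains the graph $K_{3,3}$, then $\operatorname{obdim}\Gamma\ge4$.

**(C)** There is a computable sequence of finite presentations of groups $Q_i$ such that no algorithm decides which $Q_i$ are trivial, and the presentation complex is aspherical whenever $Q_i$ is nontrivial (Collins and Miller, 1999; see also Bridson, 2011).

A *pair of type $j$* in a cell complex consists of a $j$-cell, followed by a $(j+1)$-cell whose incidence number with it is $\pm1$. Attaching a pair does not change the integral homology.

LEMMA 5.1. *For each $m\ge2$ there is a finite aspherical complex $Y$ of dimension $m$, containing a circle, with the following properties.*

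(a) *$Y$ is obtained from the circle by successively attaching pairs of types $j\ge1$.*

(b) *The circle and the pairs of type $1$ form a subcomplex $Y'$, and the circle normally generates $\pi_1(Y')$.*

(c) *$\pi_1(Y)$ contains $\Gamma\times F_2^{m-2}$, where $\operatorname{obdim}\Gamma\ge4$.*

*Proof.* Let $T$ be the presentation complex of the trefoil group $\langle x,y\mid xyx=yxy\rangle$. It is aspherical and consists of the circle $x$ and one pair of type 1. The element $x$ normally generates the group. The central element $z=(xy)^3$ generates a subgroup $\mathbb Z^2$ together with $x$, and a subgroup $\mathbb Z\times F_2$ together with the commutator subgroup.

1. Let $m=2$. Attach to $T$ three further copies $T_0,T_1,T_2$, mapping the circle $x_i$ of $T_i$ to a loop that represents $xz^i$. The result $Y=Y'$ is aspherical by (A), and it satisfies (a) and (b).

Let $\Gamma$ be generated by $\langle x,z\rangle$ and the three subgroups $\langle x_i,z_i\rangle$. By the normal form theorem for amalgamated products, $\Gamma$ is the fundamental group of a flat torus to which three more flat tori are glued along simple closed geodesics of three different slopes. This complex is nonpositively curved (Bridson and Haefliger, 1999, II.11).

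Its universal cover contains a central plane and three half-planes attached to it along lines of different directions. Each line separates its half-plane from the other three pieces. So the ideal boundary contains a circle and three disjoint arcs, each meeting the circle exactly in a pair of antipodal points. This is a hexagon with its three long diagonals, which is $K_{3,3}$. Hence $\operatorname{obdim}\Gamma\ge4$.

2. Suppose that $Y$ has been constructed for $m$. Let $\Theta$ be the wedge of two circles, and choose a cellular map $u:S^1\times\Theta\to T$ that is injective on fundamental groups. Put

$$Y_{\rm new}=T\cup_u(Y\times\Theta),$$

with the circle of $T$ as the distinguished circle. The old circle generates $H_1(Y)=\mathbb Z$, so $S^1\times\Theta\subset Y\times\Theta$ is injective on fundamental groups. Thus (A) gives asphericity and (c).

The cells outside $T$ form the pairs $(e\times\sigma,e'\times\sigma)$, where $(e,e')$ is a pair of $Y$ and $\sigma$ is a cell of $\Theta$. Taking them in lexicographic order proves (a). Finally, $Y'_{\rm new}$ is $T$ with a copy of $Y'$ attached along its circle, which proves (b). □

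LEMMA 5.2. *Let $X$ be a finite contractible complex of dimension $m\ge3$, with its cells ordered so that the initial segments are subcomplexes. Let $n\ge2m$. Then there is a coercive Morse polynomial on $R^n$, with rational coefficients, that has one critical point of index $\dim e$ for each cell $e$ and no others. Its critical values increase strictly in the given order. Its regular sublevel sets are homotopy equivalent to the initial segments, compatibly with the inclusions.*

*Proof.* 1. We use the standard thickening (cf. Wall, 1966) in a dimension $n'\ge2m+2$. Suppose that a parallelizable handlebody realizes an initial segment. By general position, the attaching map of the next $j$-cell is homotopic to an embedding in the boundary. Its normal bundle is stably trivial and has rank $n'-j>j-1$, so it is trivial. Since $\pi_{j-1}O(n'-j)\to\pi_{j-1}O(n')$ is onto, the framing can be chosen so that the enlarged handlebody is again parallelizable.

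After the last cell, add an open collar. We obtain a coercive Morse function with the required critical points and sublevel sets. Reduce it to $2m$ variables by Theorem 4.1 and add $n-2m$ squares.

2. A high sublevel set is now a compact contractible $n$-manifold. Its boundary is simply connected, because $n-m\ge3$. Since $n\ge6$, it is diffeomorphic to the unit ball (Milnor, 1965, §9).

Approximate the function on this ball in the $C^2$ norm by a rational polynomial $p$. For some small rational $\varepsilon>0$, the radial derivative of $p$ is positive on $1-2\varepsilon\le|x|\le1$. Put

$$f(x)=p(x)+\bigl(|x|/(1-\varepsilon)\bigr)^{2s}$$

with $s$ large. Then $f$ is coercive, is $C^2$-close to $p$ on $|x|\le1-2\varepsilon$, and has positive radial derivative elsewhere. The stated properties are stable under these changes. □

Call $Z=f^{-1}[a,b]$, with $a,b$ regular, a *slab of type $j$* if it contains exactly two critical points, both nondegenerate, the lower one of index $j$ and the strictly higher one of index $j+1$, and if $H_*(Z,L_a;\mathbb Z)=0$. The next lemma is the usual proof of handle cancellation, with the function values recorded.

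LEMMA 5.3. *Let $2\le j\le n-4$. Consider two $n$-dimensional slabs of type $j$ with the same $a$, $b$ and critical values, and with the same connected, simply connected bottom $L$. Then some diffeomorphism between them preserves the functions and is the identity on $L$.*

*Proof.* A region between two regular levels that contains one nondegenerate critical point is determined, up to a function-preserving diffeomorphism fixing the bottom, by its end values, its critical value and the isotopy class of its attaching map. This follows from a Morse chart and a gradient-like flow (Milnor, 1965, §3), with isotopies absorbed in collars. So a slab is determined by its two attaching maps

$$\phi:S^{j-1}\times D^{n-j}\to L,\qquad \psi:S^j\times D^{n-j-1}\to L',$$

where $L'$ is obtained from $L$ by replacing the image of $\phi$ by $D^j\times S^{n-j-1}$.

The homology condition says that the core of $\psi$ has intersection number $\pm1$ with $\{0\}\times S^{n-j-1}$. The slab and its two ends are simply connected. By the Whitney trick (Milnor, 1965, Theorem 6.4), we may assume that there is a single transverse intersection point.

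After a further isotopy and an orthogonal change of the second Morse chart, $\psi$ maps $D^j_+\times D^{n-j-1}$ onto $D^j\times D_+^{n-j-1}$ in the standard way, and maps the other half into $L$. Here the subscript $+$ denotes a hemisphere. Then $\phi$ and this other half together form an embedding into $L$ of the fixed model

$$\bigl(S^{j-1}\times D^{n-j}\bigr)\cup_{S^{j-1}\times D_+^{n-j-1}}\bigl(D^j\times D^{n-j-1}\bigr),$$

which is a ball once its corners are rounded.

By the disc theorem, two such embeddings are ambient isotopic, possibly after one of them is composed with the reflection in a coordinate of $D^{n-j-1}$. That reflection amounts to reflecting both Morse charts. The two slabs therefore have isotopic attaching data. □

PROPOSITION 5.1. *Let $m\ge6$ and $n\ge m+3$. Let $f$ be a coercive Morse function on $R^n$ with regular values $a_0<\dots<a_r$ such that*

(P1) *every critical point outside $f^{-1}[a_0,a_r]$ has index at most $3$;*

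(P2) *each $f^{-1}[a_{l-1},a_l]$ is a slab of type $j_l$, where $2\le j_l\le m-1$.*

*If $M_{a_0}$ is nonempty, connected and simply connected, then $f$ reduces to $m$ variables with $N=R^m$.*

*Proof.* 1. By Theorem 4.1, the restriction of $f$ to $\{f<a_0+\eta\}$ reduces to six variables, and hence to $m$ variables. The $m$-manifold $W=\{g\le a_0\}$ is a handlebody with indices at most 3. In particular, its boundary is nonempty.

2. Suppose that the form $f=g+|v|^2$ has been obtained on $M_{a_{l-1}}$, with $\{g\le a_{l-1}\}$ diffeomorphic to $W$. The set $M_{a_{l-1}}$ is connected and simply connected, since it arises from $M_{a_0}$ by attaching handles of index at least 2. The same holds for its boundary, since all indices are at most $m\le n-3$.

Attach a collar to $\{g\le a_{l-1}\}$. Extend $g$ over it, up to the level $a_l$, with one cancelling pair of critical points of indices $j_l$ and $j_l+1$. This is possible because $j_l+1\le m$. By reparametrizing $[a_{l-1},a_l]$, give these points the same critical values as those of $f$.

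Now $\{a_{l-1}\le g+|v|^2\le a_l\}$ is a slab of type $j_l$ with the same bottom as $f^{-1}[a_{l-1},a_l]$. Lemma 5.3 identifies the two slabs. After an adjustment in a collar of the common level, this extends the form $g+|v|^2$ smoothly to $M_{a_l}$. The set $\{g\le a_l\}$ is still diffeomorphic to $W$. By induction, and using one more collar, we obtain the form on a neighbourhood of $M_{a_r}$.

3. The last coordinate $v_{n-m}$ is a valley function near $M_{a_r}$. Its zero set in $M_{a_r}$ is $W\times D^{n-m-1}$ with rounded corners, which is a handlebody with indices at most 3. By (P1), Proposition 4.1 applies with 3 in place of $m$. Theorem 3.1 then removes one variable globally.

Near its sublevel set at $a_r$, the reduced function is $g+v_1^2+\dots+v_{n-m-1}^2$. So the argument can be repeated as long as the dimension is at least $m+1\ge7$. We arrive at $m$ variables. The high sublevel sets of the final function arise from $W$ by attaching handles of index at most 3, so Lemma 2.1 gives $N=R^m$. □

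THEOREM 5.1. *Fix $m\ge6$ and $n\ge2m$. Consider the coercive Morse polynomials $f$ in $n$ variables, with rational coefficients, for which $m(f)=m$ and $k(f)$ is either $m$ or $2m$. No algorithm determines $k(f)$ for all of them.*

*Proof.* 1. Take $Y'\subset Y$ from Lemma 5.1, and let $P_i$ be the presentation complex of the group $Q_i$ in (C). For each generator $w$ of the presentation, identify the circle of $Y$ with the loop $w$ and put

$$E'=P_i\cup Y',\qquad E=P_i\cup Y,\qquad X=E\cup\operatorname{cone}(E').$$

The $m$-complex $X$ is homotopy equivalent to $Y/Y'$, which is acyclic and has no 1-cells. So $X$ is contractible. Order its cells as follows: first those of the 2-complex $E'$, then the pairs of $Y$ of types $j\ge2$, and last the cells of the cone, which have dimension at most 3.

By Lemma 5.2, there are a coercive rational Morse polynomial $f$ with $m(f)=m$ and rational regular values $a_0<\dots<a_r$ such that (P1) and (P2) hold and

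$$M_{a_0}\simeq E',\qquad M_{a_r}\simeq E. \tag{5.1}$$

2. Such data can be found from $i$ and $w$ by a search. Coercivity and the conditions on critical points are decided by quantifier elimination. Sublevel sets can be triangulated effectively (Basu *et al.*, 2006), so the homology conditions are decidable too. If (5.1) holds, this is eventually confirmed by enumerating simplicial maps and homotopies on subdivisions of finite simplicial models.

Run these tests in parallel on all candidates, and let $f_{i,w}$ be the first polynomial accepted. The search stops by step 1.

3. Suppose that $Q_i$ is trivial. Then $E'$ is simply connected by Lemma 5.1(b). Proposition 5.1 and the bound $k(f)\ge m(f)$ give $k(f_{i,w})=m$ for every $w$.

4. Suppose that $w\ne1$ in $Q_i$. Then $P_i$ is aspherical, so $Q_i$ is torsion-free and $w$ has infinite order. By (A), $E$ is aspherical and $\pi_1(E)$ contains $\Gamma\times F_2^{m-2}$.

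If $f_{i,w}$ reduces to $k$ variables, then $\{g<a_r\}$ is a $k$-manifold homotopy equivalent to $E$. Its universal cover is a contractible $k$-manifold on which $\Gamma\times F_2^{m-2}$ acts properly discontinuously. By (B), $k\ge4+2(m-2)=2m$. With Theorem 4.1 this gives $k(f_{i,w})=2m$.

5. Assume that an algorithm as in the statement exists. Given $i$, run it in parallel on the finitely many polynomials $f_{i,w}$, and at the same time enumerate the consequences of the relators of $Q_i$. If $Q_i$ is nontrivial, at least one run answers $2m$. If $Q_i$ is trivial, no run gives this answer, and the enumeration eventually shows that all generators are trivial. This decides the triviality of $Q_i$, contrary to (C). □

COROLLARY 5.1. *For coercive polynomials with rational coefficients, the following hold.*

(i) *No algorithm computes, whenever $k(f)>0$, an integer $\kappa$ with $k(f)\le\kappa<2k(f)$.*

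(ii) *For each even $n\ge12$, it is undecidable whether such a polynomial in $n$ variables reduces to $n-1$ variables. This remains so if it is known in advance that either half of the variables or none of them can be made quadratic.*

*Proof.* For the polynomials of Theorem 5.1, the inequality $\kappa<2m$ would be equivalent to $k(f)=m$. This proves (i). For (ii), take $n=2m$. □

## 6. Concluding Remarks

For a smooth coercive problem, the Hessians at the critical points determine the number of nonquadratic variables within a factor of two. For rational polynomials, no algorithm can guarantee a better estimate, whatever other information it extracts. Whether *all* variables can be made quadratic is decidable, since $k(f)=0$ if and only if $m(f)=0$. Whether *one* can is undecidable already for $n=12$.

The positive result also has a symbolic form. Let $f$ be a coercive rational polynomial, and let $k$ be a dimension for which Theorem 4.1 gives $N=R^k$. For any rational ball in $R^n$, one can compute a polynomial embedding $q$ of the $n$-cube such that its image contains the ball and $f\circ q$ is strongly convex in the last $n-k$ variables. Indeed, a rescaling of $\Phi$ has these properties, and so does every sufficiently close $C^2$ approximation of it. The properties are first-order, so an enumeration of rational polynomial maps finds one.

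No useful bound on the degree or the conditioning of $q$ is obtained here. Two further questions remain open: whether $N=R^4$ can always be achieved when $m(f)=2$, and whether Theorem 5.1 holds for some $m<6$.
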